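# Noisy Re-reading in Fallback Automata and a Characterization of the Distributions They Generate

Claude

*Autonomous unpublished manuscript*

## Abstract

Fallback automata, abstracted from a neural parser of center-embedded sentences, can return to a marked symbol and re-read the text after it. They accept exactly the context-free languages, whether or not they compute while re-reading. We ask whether re-reading is still useless when their choices are random. Let the automaton write its own tape, and take as its output the vocabulary letters after the last restart symbol. We prove that the output distributions are exactly the lower semicomputable semimeasures $\mu$ whose support has a grammar in Chomsky normal form such that $\mu(w)\ge 2^{-O(\ell(w)+1)}$ on the support. Here $\ell(w)$ is the least total length of the constituents in a parse of $w$. An arbitrarily small amount of suitably designed noise on the re-read symbols suffices. It follows that every left-c.e. real in $[0,1]$ is a halting probability, that halting probabilities cannot be approximated, and that almost-sure halting is $\Pi^0_2$-complete. With noise-free re-reading, halting probabilities are algebraic and almost-sure halting is decidable.

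## 1 Introduction

What is gained by going over a sentence a second time? Mitropolsky et al. (2022) proposed that the brain resumes an interrupted clause by returning to it in working memory. They distilled this maneuver into the *fallback automaton*, a finite-state device that may mark a symbol, jump back to its latest mark, and re-read the text from there. They proved that these devices accept exactly the context-free languages, and that the class is the same if the automaton must skip the symbols it has already seen. For a nondeterministic machine, then, nothing is gained.

Their proof begins with a subset construction that makes re-reading deterministic. This step remembers which outcomes of a re-reading are possible, and forgets how likely they are. But neurons are noisy, and a model of language is expected to assign probabilities. So we ask: *if the choices of a fallback automaton are random, which probability distributions can it generate?*

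One would expect the distributions of probabilistic pushdown automata, or something close to them. If coins are never tossed on seen symbols, the familiar theory does apply: probabilities are algebraic numbers, and one can decide whether the automaton finishes with probability one.

We show that once coins may be tossed on seen symbols, however lopsided they are, the automaton can imitate a probabilistic Turing machine *exactly*, subject to only two limitations. Its set of possible outputs must be context-free. And no possible output can be less likely than an exponential in the total length of its constituents, for some grammar of that set. Both limitations are necessary, so this is a characterization. For example, for every context-free language there is a fallback automaton that outputs each of its strings $w$ with probability exactly $2^{-\mathrm{KP}(w)}$, where $\mathrm{KP}$ is prefix Kolmogorov complexity, and outputs nothing else.

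In these statements the tape may contain false starts and silent symbols, which are not part of the output. The main consequence needs no such convention: the probability that the automaton halts at all can be any left-c.e. real in $[0,1]$, including Chaitin's $\Omega$.

This is odd, because the tapes on which the automaton can halt form a context-free language, so it has no way of checking a Turing machine computation with certainty. The explanation is that re-reading lets it *divide*. The automaton writes a random string, and then re-reads it over and over, spending one mark each time. We arrange that the expected number of marks spent is the reciprocal of a quantity that is extremely small when the string is a correct computation. Correct computations are rare, but they cause very long descents through the marks. When the automaton finally runs out of marks, one of them is likely to be the cause.

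## 2 Background

### 2.1 Fallback Automata

In a fallback automaton (Mitropolsky et al., 2022), each tape cell is *fresh*, *seen*, or *marked* with a state. On a fresh cell the automaton may move on, mark the cell and move on, or fall back to the latest mark. On reaching a mark it erases it, and either falls back again or moves right. It can only move right on seen cells. In a *weak* fallback automaton the state does not change on seen cells, and fallbacks are not repeated.

The model is a relative of the limited automata of Hibbard (1967). Yamakami (2021) studies probabilistic limited automata as acceptors. His characterizations of probabilistic pushdown language classes go through a "blank skipping" property, which is the analogue of weakness. We are concerned with generators that do not skip.

### 2.2 Probability and Recursion

The question of whether a probabilistic grammar finishes with probability one was studied by Booth and Thompson (1973). For probabilistic pushdown automata, or equivalently recursive Markov chains, halting probabilities are least solutions of polynomial systems and can be compared with a rational in polynomial space (Esparza et al., 2006; Etessami and Yannakakis, 2009). For general probabilistic programs, almost-sure halting is $\Pi^0_2$-complete (Kaminski and Katoen, 2015). Icard (2020) charts the distributions generated at the levels between finite automata and Turing machines.

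Negative results are known for models with several counters (Brázdil et al., 2014) and for models whose weights depend on the configuration (Finkel et al., 2023). The closest to ours is that of Kobayashi et al. (2020). They prove that almost-sure halting of second-order probabilistic recursion schemes is $\Pi^0_1$-hard, by driving a nearly critical random walk with a coin whose bias encodes an undecidable question. They do not settle whether the halting probability can be approximated. We also encode a question in a bias. Our automata, however, have constant transition probabilities and context-free sets of tapes, and we determine their output distributions completely.

### 2.3 Semimeasures and Rational Series

A function $\mu:V^*\to[0,\infty)$ is *lower semicomputable* if a program, given $w$, lists a nondecreasing sequence of rationals converging to $\mu(w)$. A single real with this property is *left-c.e.* The function is a *semimeasure* if $\sum_w\mu(w)\le1$, and its *support* is $\{w:\mu(w)>0\}$. The lower semicomputable semimeasures are the output distributions of probabilistic Turing machines. One of them is $2^{-\mathrm{KP}(w)}$, and $\mathrm{KP}(w)=O(|w|+1)$ (see Li and Vitányi, 2008).

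A function $h$ from strings to $\mathbb Q$ is a *rational series* if
$$h(a_1\cdots a_n)=uM_{a_1}\cdots M_{a_n}v$$
for a rational row vector $u$, matrices $M_a$, and column vector $v$. Rational series include the indicator functions of regular languages, and are effectively closed under linear combinations and pointwise products (Schützenberger, 1961).

We also use Kleene's recursion theorem, in the following form (see Rogers, 1967). Let $T_0,T_1,\ldots$ be the standard list of the recursively enumerable sets. From a procedure that enumerates a set $T'_e$ when given $e$, one can compute an $e$ with $T_e=T'_e$.

## 3 Noisy Re-reading

We keep the moves of the fallback automaton, give them probabilities, and let the automaton write each fresh symbol itself.

**Definition:** A *stochastic fallback automaton (SFA)* $A$ has a finite alphabet $\Sigma$, a finite state set $K$, an initial state $q_0$, and a set $F$ of final states. Its tape is infinite to the right and initially all fresh, and its head starts on the first cell. All distributions below have rational values.

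- On a *fresh* cell in state $q$, the automaton halts if $q\in F$. Otherwise it draws a letter, a new state, and an action in $\{s,\checkmark,\leftarrow\}$, from a distribution depending on $q$. It writes the letter. The cell is marked with $q$ if the action is $\checkmark$, and becomes seen otherwise.
- On a *marked* cell, it draws a new state and an action in $\{s,\leftarrow\}$, from a distribution depending on the state, the letter and the mark. The cell becomes seen.
- On a *seen* cell, it draws a new state from a distribution depending on the state and the letter. The action is $s$.

After $\leftarrow$ the head jumps to the rightmost marked cell. If there is none, the run is *stuck*, which does not count as halting. After the other actions the head moves one cell to the right.

We write $Z_A$ for the probability that $A$ halts. We say that $A$ has *noise at most $\eta$* if each distribution used on seen cells gives probability at least $1-\eta$ to a single state.

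Fix a finite *vocabulary* $V$, and suppose that $\Sigma$ contains $V$ and a *restart symbol* $\#\notin V$. The *output* of a halting run is the sequence of letters of $V$ written after the last $\#$, or on the whole tape if there is no $\#$. We write $\mu_A(w)$ for the probability of halting with output $w$, so that $Z_A=\sum_w\mu_A(w)$.

Without noise, the methods of Section 2.2 apply. The following is proved in the Appendix. It covers all weak SFAs, and it shows that the output convention alone does not account for what follows.

**Proposition:** If $A$ has noise $0$, then $Z_A$ and all $\mu_A(w)$ are algebraic numbers, and it is decidable whether $Z_A=1$.

## 4 What Can Be Generated

Let $G$ be a grammar in Chomsky normal form. As usual, the rule $S\to\epsilon$ is allowed if the start symbol $S$ appears on no right-hand side. Each nonterminal node of a parse tree $t$ spans a substring, its *constituent*. Let $\ell(t)$ be the sum of the lengths of all constituents of $t$. For $w\in L(G)$, let $\ell_G(w)$ be the least $\ell(t)$ over the parse trees of $w$. Then $|w|\le\ell_G(w)\le2|w|^2$.

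**Theorem:** A function $\mu:V^*\to[0,1]$ equals $\mu_A$ for some SFA $A$ if and only if

a) $\mu$ is a lower semicomputable semimeasure, and

b) there are a grammar $G$ in Chomsky normal form generating the support of $\mu$, and a rational $\delta\in(0,1)$, such that $\mu(w)\ge\delta^{\ell_G(w)+1}$ for all $w\in L(G)$.

Moreover, given $G$, $\delta$, a program approximating $\mu$ from below, and any rational $\eta\in(0,1)$, one can compute such an $A$ that has noise at most $\eta$, is never stuck, and never falls back from a marked cell.

Condition b) simplifies in two important cases.

**Corollary 1:** Let $\mu$ be a lower semicomputable semimeasure with context-free support, and suppose that for some $\delta>0$ we have $\mu(w)\ge\delta^{|w|+1}$ on the support. Then $\mu$ is the output distribution of an SFA. In particular, this holds for $2^{-\mathrm{KP}(w)}$ restricted to any context-free language.

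**Corollary 2:** A lower semicomputable semimeasure $\mu$ with regular support is the output distribution of an SFA if and only if, for some $\delta>0$, we have $\mu(w)\ge\delta^{|w|^2+1}$ on the support.

The first follows from $\ell_G(w)\ge|w|$. The second follows from $\ell_G(w)\le2|w|^2$, together with the fact that a regular language has a right-branching grammar, for which $\ell_G(w)\ge|w|^2/2$.

**Corollary 3:** Fix a rational $\eta\in(0,1)$. The following hold for all SFAs, and also for those that have noise at most $\eta$ and are never stuck.

1. The halting probabilities are exactly the left-c.e. reals in $[0,1]$.
2. For every rational $\varepsilon\in(0,1)$, no algorithm distinguishes $Z_A=1$ from $Z_A=\varepsilon$.
3. The problem of whether $Z_A=1$ is $\Pi^0_2$-complete.

**Proof:** Listing the halting runs shows that $Z_A$ is left-c.e., uniformly in $A$. Hence $Z_A=1$ is a $\Pi^0_2$ condition. Given a left-c.e. $z\in(0,1]$ and a rational $\delta\in(0,1)$ with $\delta\le z$, apply the theorem to the grammar $S\to\epsilon$ with $\mu(\epsilon)=z$. The grammar with no rules gives $z=0$. This proves 1.

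For 2, let $z$ be $1$ if a given Turing machine halts and $\varepsilon$ otherwise, and take $\delta=\varepsilon$. For 3, let $z=1-2^{-1-|T_e|}$ and $\delta=1/2$. Then $z=1$ if and only if $T_e$ is infinite, which is a $\Pi^0_2$-complete condition. $\square$

**Proof outline for the theorem:** For necessity, we build a grammar of the halting runs in which every re-reading is a pass over one constituent. A parse tree $t$ of an output then yields a run of $O(\ell(t)+1)$ steps, and the probability of this one run gives the lower bound.

For sufficiency, the automaton works in independent rounds. A round marks a new $\#$, writes a sentence $w$ of $G$ and a random silent string $y$, and sometimes begins a *descent*, which removes a random number $D$ of marks. The automaton halts when the very first mark is removed. Three facts make this work.

First, the number of marks is a random walk that rises by at most one per round. If $\mathbb E D\le1$, the probability that it hits bottom in a round with sentence $w$ is exactly $\mathbb E[D\cdot\mathbf 1\{\text{the sentence is }w\}]$. Thus an expectation turns into a probability.

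Second, a descent is a St. Petersburg game. Its stage $r$ lasts $\theta^{-r}$ passes on average, where $\theta=1-\eta$, and is followed by another stage with probability $\theta(1-\varphi)$. So the expected number of passes is $1/\varphi$. By re-reading $wy$, the automaton can make $\varphi$ a scaled copy of $h(wy)$, for any positive rational series $h$. The scale cancels against the probability of choosing $wy$, and we are left with $\sum_y1/h(wy)$.

Third, every lower semicomputable function of $w$ that is bounded away from zero is such a sum. We make $h$ huge except on correct computations, and use the recursion theorem to compensate exactly for the incorrect ones. The complete argument is in the Appendix.

## 5 Discussion

Re-reading does not affect which languages a fallback automaton can accept. We have seen that it nonetheless gives almost complete control over probabilities. The support remembers that the device is context-free, and the smallest probabilities remember the lengths of the constituents. Beyond these, the only constraint is the one that binds Turing machines. A guarantee of context-freeness for a processing model therefore says little about whether the probabilistic version of that model can be analyzed.

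We make no claim that brains exploit this. The runs that matter are enormously long. Also, the noise in our construction is small but designed: some parts of the state survive a re-reading perfectly. This suggests the main open problem: *which kinds of noise keep the halting probability computable?* A first case to consider is noise that can corrupt every part of the state at every symbol. Another is a one-letter tape, where a re-reading can sense nothing but the length of the interruption.

## 6 Appendix

We prove the Proposition and the Theorem. The *size* of a node in a derivation tree is the number of nonterminal nodes in its subtree. The *area* of the tree is the sum of the sizes of its nonterminal nodes. Runs and transitions are always understood to have positive probability.

The first lemma is a grammatical form of the simulation of Mitropolsky et al. (2022), with a count of steps added.

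**Lemma 1:** For every SFA there is a context-free grammar $G_0$ that generates the tapes of its halting runs. If a tape has a derivation tree of area $a$, then some halting run with at most $3a$ steps writes it.

**Proof:** For $u\in\Sigma^*$, let $R(u)\subseteq K\times K$ consist of the pairs $(r,r')$ such that a pass over the seen string $u$ can lead from $r$ to $r'$. Then $R(uu')$ is the composition $R(u)R(u')$.

A *segment* of a run starts on a fresh cell. It ends as soon as the automaton halts, or makes a fallback step after which no cell written in the segment is marked. What happens within a segment does not depend on the tape to its left. The segment has *type* $[p,R,z]$ if it starts in state $p$, writes a string $u$ with $R(u)=R$, and ends by falling back in state $z\in K$ or by halting, in which case $z=\mathrm{halt}$.

The nonterminals of $G_0$ are the types and a start symbol $S$, with rules $S\to[q_0,R,\mathrm{halt}]$ for all $R$. For $p\in F$ there is a rule $[p,R(\epsilon),\mathrm{halt}]\to\epsilon$. For each transition by which a state $p\notin F$ writes a letter $a$ and enters $p'$, there are the following rules.

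1. If the action is $\leftarrow$: $\;[p,R(a),p']\to a$.
2. If the action is $s$, or if it is $\checkmark$ and $z=\mathrm{halt}$: $\;[p,R(a)R,z]\to a\,[p',R,z]$.
3. If the action is $\checkmark$, and a state $r$ scanning $a$ with mark $p$ can fall back in state $r'$: $\;[p,R(a)R,r']\to a\,[p',R,r]$.
4. If the action is $\checkmark$, a state $r$ scanning $a$ with mark $p$ can move right in state $r'$, and $(r',r'')\in R$: $\;[p,R(a)RR',z]\to a\,[p',R,r]\,[r'',R',z]$.

These cases exhaust the possibilities for the first step of a segment and for the fate of the mark it may place. By induction, each type derives exactly the strings written by the segments of that type.

One application of a rule accounts for at most one writing step, at most one step on a marked cell, and at most one pass over the yield of a child. Each rule has at most one terminal, so this yield is no longer than the size of the node. A node of size $n$ thus accounts for at most $2+n\le3n$ steps. $\square$

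**Proof of proposition:** With noise $0$, every $R(u)$ is a function and passes involve no choices. Keep a separate copy of each rule for each choice of transitions justifying it, and weight the copy by the product of their probabilities. Derivation trees then correspond bijectively to segments, and the weight of a tree is the probability of its segment.

So the probabilities of the types form the least nonnegative solution of a finite system of polynomial equations with nonnegative rational coefficients. As in Esparza et al. (2006) and Etessami and Yannakakis (2009), this solution is definable in the first-order theory of the reals. By Tarski's theorem $Z_A$ is algebraic and $Z_A=1$ is decidable.

Finally, $\mu_A(w)$ is the halting probability of another SFA with noise $0$. It tracks in its finite control whether the current output is $w$, and runs forever if $A$ halts with any other output. $\square$

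The next lemma is the classical ladder-height formula for walks that rise by at most one (see Feller, 1971, Chapter XII). We include a proof because we need it with labels.

**Lemma 2:** Let $(W_n,D_n)$, $n\ge1$, be independent copies of a pair $(W,D)\in V^*\times\mathbb N$ with $\mathbb ED\le1$ and $\Pr[D=0]>0$. Let $H_n=\sum_{i\le n}(1-D_i)$, and let $J$ be the least $n\ge1$ with $H_n\le0$, or $\infty$ if there is none. Then
$$\Pr[J<\infty,\;W_J=w]=\mathbb E[D\cdot\mathbf 1\{W=w\}].$$

**Proof:** We have $J=n+1$ if and only if $H_1,\ldots,H_n>0$ and $D_{n+1}>H_n$. So the left side equals $\sum_{j\ge0}U_j\Pr[D>j,\,W=w]$, where
$$U_j=\sum_{n\ge0}\Pr[H_1,\ldots,H_n>0,\;H_n=j].$$
It suffices to show that every $U_j$ is $1$.

Reversing the order of the first $n$ steps turns the $n$-th term into $\Pr[H_0,\ldots,H_{n-1}<j,\;H_n=j]$. The walk cannot jump over a level on its way up, so $U_j$ is the probability that it ever reaches $j$. By the Markov property, $U_j=g^j$ with $g=U_1$. Conditioning on the first step gives $g=\mathbb E[g^D]$, with $0^0=1$.

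Suppose that $g<1$. Bernoulli's inequality gives $g^D\ge1-D(1-g)$, strictly when $D\ge2$. Hence
$$g=\mathbb E[g^D]\ge1-(1-g)\,\mathbb ED\ge g.$$
Equality forces $\mathbb ED=1$ and $D\le1$ almost surely, which contradicts $\Pr[D=0]>0$. So $g=1$. $\square$

The third lemma tests equality of strings by reading them as numbers, a device familiar from undecidability proofs for probabilistic automata (see Paz, 1971).

**Lemma 3:** Let $\delta>0$ be rational, and let $\nu:V^*\to[\delta,\infty)$ be lower semicomputable. From $\delta$ and a program for $\nu$ one can compute an alphabet $\Gamma$ disjoint from $V$, and a rational series $h>0$ on $(V\cup\Gamma)^*$, such that
$$\sum_{y\in\Gamma^*}\frac1{h(wy)}=\nu(w)\qquad\text{for all }w\in V^*.$$

**Proof:** Regard $T_e$ as a set of triples $(w,i,k)\in V^*\times\mathbb N\times\mathbb N$. We build a series $h_e$ for every $e$, and choose $e$ at the end.

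*Certificates.* In each step, a deterministic *queue machine* removes the front symbol of its queue. Depending on this symbol and its state, it changes state and appends a string at the back. Such machines simulate Turing machines effectively. So from $e$ we can compute one that reaches its halting state $q_h$ on input $w\alpha^i\beta^k$ if and only if $(w,i,k)\in T_e$. Its initial queue is a copy of the input followed by an end marker.

Take its state set $Q$ and its queue alphabet $\Theta$ disjoint from each other and from $V\cup\{\alpha,\beta,\diamond\}$, and put $\Gamma=Q\cup\Theta\cup\{\alpha,\beta,\diamond\}$. Write a configuration as its state followed by its queue. A *certificate* is a string
$$x=w\,\alpha^i\beta^k\diamond C_0\diamond C_1\diamond\cdots\diamond C_n\diamond$$
in which $C_0,\ldots,C_n$ is the halting computation on $w\alpha^i\beta^k$. Certificates correspond bijectively to the triples in $T_e$. They all lie in the regular language
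$$P=V^*\alpha^*\beta^*\diamond\big((Q\setminus\{q_h\})\,\Theta^+\diamond\big)^*\,q_h\Theta^*\diamond .$$

For $x\in P$, written as above, define
$$f(x)=C_0\diamond\cdots\diamond C_n\diamond,\qquad f'(x)=C\diamond\mathrm{next}(C_0)\diamond\cdots\diamond\mathrm{next}(C_{n-1})\diamond,$$
where $C$ is the initial configuration for $w\alpha^i\beta^k$. Then $x\in P$ is a certificate if and only if $f(x)=f'(x)$.

Both maps are computed by deterministic finite transducers. The one for $f'$ first copies the input into $C$. For each nonhalting configuration it reads the state and the front symbol, prints the new state, copies the rest of the queue, and prints the appended string on reaching $\diamond$. After reading $q_h$ it prints nothing. Complete both transducers arbitrarily, so that $f$ and $f'$ are defined on all strings.

*The series.* Let $\mathrm{val}$ read a string over $\Gamma$ as an integer in base $b=|\Gamma|+1$, with digits $1,\ldots,|\Gamma|$. This map is injective. Moreover $\mathrm{val}\circ f$ and $\mathrm{val}\circ f'$ are rational series. To see this, use two coordinates for each state of the transducer. They hold $(1,n)$ at the current state, where $n$ is the value of the output so far, and zeros elsewhere. A transition printing $u$ acts linearly, by $(1,n)\mapsto(1,\,b^{|u|}n+\mathrm{val}(u))$. Therefore
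$$\Delta(x)=\mathbf 1\{x\notin P\}+\big(\mathrm{val}\,f(x)-\mathrm{val}\,f'(x)\big)^2$$
is a rational series. It is $0$ on certificates and at least $1$ elsewhere.

Choose an integer $\Lambda\ge\max(2|\Gamma|,\,2/\delta)$, let $|x|_\beta$ be the number of letters $\beta$ in $x$, and define the positive rational series
$$h_e(x)=2^{|x|_\beta}+\Lambda^{|x|+1}\Delta(x).$$
Separating the certificates from the other strings, we get
$$\sum_{y\in\Gamma^*}\frac1{h_e(wy)}=\sum_{i,k:\,(w,i,k)\in T_e}2^{-k}\;+\;\gamma_e(w),\tag{1}$$
where $\gamma_e(w)$ is the contribution of the non-certificates. Those with $|y|=n$ contribute a computable rational that is at most $|\Gamma|^n\Lambda^{-n-1}\le2^{-n}/\Lambda$. Hence $0\le\gamma_e(w)\le\delta$, and $\gamma_e(w)$ can be computed to any precision from $e$ and $w$.

*The choice of $e$.* The number $\nu(w)-\gamma_e(w)$ is nonnegative. Given $e$ and $w$, we can list rationals $0\le r_0\le r_1\le\cdots$ converging to it. Enumerate a set $T'_e$ as follows, dovetailing over all $w$. Give $(w,i,k)$ the weight $2^{-k}$. At stage $k$, add the triples $(w,0,k),(w,1,k),\ldots$ for as long as the total weight added for $w$ stays at most $r_k$. After stage $k$ this total lies in $(r_k-2^{-k},\,r_k]$, so in the limit it is $\nu(w)-\gamma_e(w)$.

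By the recursion theorem we can compute an $e$ with $T_e=T'_e$. For this $e$, the right side of (1) is $\nu(w)$. $\square$

**Proof of theorem, necessity:** Let $\mu=\mu_A$. Distinct halting runs are disjoint events with rational probabilities, and they can be listed. This gives a).

For b), start from the grammar $G_0$ of Lemma 1. Annotate each nonterminal with two bits, saying whether its yield contains $\#$ and whether a $\#$ occurs to its right. Each annotated rule then determines whether its terminal belongs to the output. Erase the terminals that do not. The resulting grammar generates the support of $\mu$, and its trees have the same areas as before. Next, introduce a nonterminal for each terminal and split the long right-hand sides. This only adds nodes to trees, so no area decreases. Call the result $G_1$.

Eliminate the $\epsilon$-rules and unit rules of $G_1$ in the standard way, keeping $S\to\epsilon$ if $\mu(\epsilon)>0$. This gives a grammar $G$ in Chomsky normal form for the support. Each rule $X\to YZ$ or $X\to a$ of $G$ stands for a derivation $X\Rightarrow^*YZ$ or $X\Rightarrow^*a$ in $G_1$. Fix one such derivation for each rule, and let $C$ bound their numbers of steps.

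Let $t$ be a parse tree of $w\ne\epsilon$ in $G$. A node whose constituent has length $n$ has size $2n-1$, so the area of $t$ is at most $2\ell(t)$. Substituting the fixed derivations gives a tree of $G_1$ with area at most $2C^2\ell(t)$. By Lemma 1, some run halts with output $w$ within $6C^2\ell(t)$ steps. If $p_{\min}$ is the least positive transition probability of $A$, then
$$\mu(w)\ge p_{\min}^{\,6C^2\ell_G(w)}.$$
So b) holds for every sufficiently small $\delta$, where we also take $\delta\le\mu(\epsilon)$ if $\mu(\epsilon)>0$.

**Proof of theorem, sufficiency:** Let $\mu$, $G$, $\delta$ and $\eta$ be given. Put $\theta=1-\eta$, and choose $m$ with $\theta^m\le\delta$. Besides $V$ and $\#$, the automaton uses two brackets, two letters $c$ and $d$, and an alphabet $\Gamma$ chosen below. All of these are distinct.

*Writing a sentence.* The following procedure expands a nonterminal $X$. It may *spoil* the round, which sets a bit in the finite control but does not interrupt the procedure.

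1. Write a left bracket and mark it. In the same step, give up with probability $2/3$, and otherwise draw a rule for $X$ uniformly. If $X$ has no rules, always give up. Giving up spoils the round and skips step 2.
2. For the rule $X\to a$, write $ac^m$. For $X\to YZ$, expand $Y$ and then $Z$. For $S\to\epsilon$, do nothing.
3. Write a right bracket, fall back to the matching left bracket, and move right to the first fresh cell. Each $c$ passed on the way spoils the round with probability $\eta$.

An SFA can carry out this recursion. The state stored in the mark says what comes after step 3: expanding a given right sibling, closing the parent, or leaving the procedure. The finite control carries this information during the pass.

Expand $S$. A node has at most $2/3$ children on average, so the procedure ends almost surely, and by then it has removed all its marks. If it follows a complete parse tree $t$, each block $c^m$ is passed once for every constituent containing the letter before it. This makes $m\ell(t)$ passages over a $c$. So the probability of ending unspoiled with vocabulary string $w$ is
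$$p(w)=\sum_{t\text{ a parse tree of }w}\pi(t)\,\theta^{m\ell(t)},$$
where $\pi(t)>0$ is the probability of drawing $t$, and $\sum_t\pi(t)\le1$. The sum defining $p(w)$ is finite, so $p(w)$ is a computable rational. It vanishes outside $L(G)$, and on $L(G)$ it satisfies $0<p(w)\le\delta^{\ell_G(w)}$.

*The parameters.* Define $\nu(w)=\mu(w)/p(w)$ on $L(G)$, and $\nu(w)=1$ elsewhere. By a) this function is lower semicomputable, and by b) it is at least $\delta$. Also $p(w)\nu(w)=\mu(w)$ for every $w$. Let $\Gamma$ and $h$ be given by Lemma 3.

After a change of basis, $h(x)=e_1M_xv$. Here $e_1,\ldots,e_N$ are the unit row vectors, and $M_x$ is the product of the matrices of the letters of $x$. Choose rationals $\lambda,\kappa>0$ such that
$$\lambda|\Gamma|\le\tfrac12,\qquad\kappa\le\tfrac14,\qquad\lambda\sum_j|M_a(i,j)|\le\eta,\qquad\kappa|v_i|\le\eta$$
for all $a\in V\cup\Gamma$ and all $i$.

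*Rounds.* The automaton repeats the following round, which begins unspoiled.

1. Write $\#$ and mark it. The first $\#$ is marked with the initial state, which never recurs. We call this mark the *root*.
2. Expand $S$. In addition, whenever a letter of $V$ is written, spoil the round with probability $1-\lambda$. Let $W$ be the vocabulary string written. If the round is spoiled, it ends here.
3. Repeatedly choose among the following: write a letter of $\Gamma$, each with probability $\lambda$; go to step 4, with probability $\kappa$; or end the round, with the remaining probability.
4. Perform a descent.

Thus the descent is entered with sentence $w$ and string $y\in\Gamma^*$ with probability
$$p(w)\,\kappa\,\lambda^{|wy|}.\tag{2}$$

*Descents.* A descent is a sequence of *passes*. A pass writes a right bracket and falls back. The only marks now present are on letters $\#$. If the mark reached is the root, the automaton enters its final state, moves right, and halts at the first fresh cell.

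Otherwise it moves right carrying a flag and a register $\rho\in\{0,\pm e_1,\ldots,\pm e_N\}$. The register represents signed weights by probabilities, in the spirit of Turakainen (1969).

- On every $\#$, including the one where the pass starts, the flag is raised and $\rho$ is set to $e_1$.
- On $a\in V\cup\Gamma$, the register goes from $\pm e_i$ to $\pm\,\mathrm{sgn}(M_a(i,j))\,e_j$ with probability $\lambda|M_a(i,j)|$ for each $j$, and otherwise to $0$. A zero register stays zero.
- On $d$, the flag is lowered with probability $\eta$.
- All other letters are skipped.

If the flag is down on arrival at the fresh cell, the automaton makes another pass. If the flag is up, then with probability $\theta(1-\kappa\rho v)$ it writes $d$ and makes another pass, and otherwise it ends the round. This is a valid probability, since $|\kappa\rho v|\le\eta$ places it between $\theta^2$ and $1-\eta^2$.

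This describes an SFA, once every choice that writes nothing is merged with the next writing step. Its noise is at most $\eta$, and it never falls back from a marked cell. It is never stuck, because the root remains until the last pass. All the choices made in constructing it are effective.

Because of the reset at $\#$, the outcome of a pass does not depend on the text of earlier rounds. So we can imagine each round run to completion on an unlimited supply of non-root marks. Let $D$ be its number of passes, with $D=0$ if there is no descent. The pairs $(W,D)$ of these imagined rounds are independent and identically distributed, and the real automaton follows them until it reaches the root.

**Claim:** $\mathbb E[D\cdot\mathbf 1\{W=w\}]=\mu(w)$ for every $w$.

Suppose that the descent is entered with $x=wy$. The letters of $V\cup\Gamma$ after the last $\#$ spell $x$, and each letter $a$ multiplies the expectation of $\rho$ on the right by $\lambda M_a$. So at the end of any pass,
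$$\mathbb E[\kappa\rho v]=\kappa\lambda^{|x|}h(x)=:\varphi,\qquad 0<\varphi\le\eta.$$

Call *stage $r$* the part of the descent during which this round has written exactly $r$ letters $d$. A pass in stage $r$ ends with the flag up with probability $\theta^r$. Once entered, the stage therefore lasts $\theta^{-r}$ passes in expectation. The flag and the register are driven by independent coins, so the stage is followed by stage $r+1$ with probability $\theta(1-\varphi)$. The expected number of passes is
$$\sum_{r\ge0}\big(\theta(1-\varphi)\big)^r\,\theta^{-r}=\frac1\varphi .$$
Multiplying by (2) and summing over $y$, we obtain
$$\mathbb E[D\cdot\mathbf 1\{W=w\}]=\sum_{y\in\Gamma^*}\frac{p(w)\,\kappa\lambda^{|wy|}}{\kappa\lambda^{|wy|}\,h(wy)}=p(w)\,\nu(w)=\mu(w),$$
which proves the claim.

It follows that $\mathbb ED=\sum_w\mu(w)\le1$. Also $\Pr[D=0]\ge2/3$, since the expansion of $S$ may give up at once. So Lemma 2 applies. As long as the automaton has not halted, the number of marks after $n$ rounds is $H_n$. The root is thus reached in round $J$, and never if $J=\infty$. The last $\#$ on the tape is then the one that opened round $J$, so the output is $W_J$. Hence
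$$\mu_A(w)=\Pr[J<\infty,\;W_J=w]=\mu(w)$$
for every $w$. $\square$
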